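# Margins and Influence in High-dimensional M-estimation: Sharp Bounds and Reversals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cui (2026) computed the limiting law of leave-one-out influences for convex M-estimators with $n\asymp d$, and inferred from it that the mean influence of a sample decreases with its distance to the decision boundary. We determine how much of this principle holds. For noiseless labels and every smooth, convex, nonincreasing loss, the fraction $\gamma$ of the samples nearest to the boundary carries at least a fraction $\gamma/3$ of the total influence. The constant $1/3$ is optimal. Monotonicity itself already fails for logistic regression. With any amount of label noise, no positive constant survives: at the separability threshold all these losses share one influence profile, and it vanishes on the boundary. This profile is strictly increasing once $3.32\%$ of the labels are flipped.

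## Introduction

Can one tell, without seeing its label, whether a sample will move a classifier? A common rule in active learning is to look at its distance to the current decision boundary (Tong and Koller, 2001). A calibrated logistic model supports this rule: if it predicts probability $p$, its expected squared score is $p(1-p)$, which peaks on the boundary.

Cui (2026) revisited the rule when the dimension $d$ is proportional to the sample size $n$. That work proves a limit theorem for DFBETA influences, the squared displacements of the estimator caused by deleting one sample. It then evaluates the limit for noiseless logistic regression, with $n/d=2$ and ridge penalty $0.05$, and finds that the mean influence decays away from the boundary. The general principle is proposed there as a heuristic. We ask *how far it can be turned into a theorem*. Our **main contributions** are:

- For noiseless labels, samples selected by margin are on average at least one third as influential as samples selected at random. This holds for every loss in our class, sample size, penalty and selection budget. We construct losses that approach the bound.
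- For every noisy link and every such loss, the same ratio can be made arbitrarily small. For label flips, we find the exact noise level at which the profile at the separability threshold becomes increasing.
- For noiseless logistic regression with vanishing penalty, monotonicity holds exactly up to a threshold $n/d=\alpha_\star<1.2$. With $7\%$ of labels flipped, it is reversed throughout the separable phase.

### Related works

**Margins and data selection ---** Expected model change was proposed as a selection criterion by Settles et al. (2007). Tifrea et al. (2023) prove that margin sampling can give a larger *test error* than random sampling in high dimensions. Sorscher et al. (2022), Kolossov et al. (2024) and Cui and Lu (2026) also study test error after selection. That badly misclassified points are influential is classical (Pregibon, 1981), and high-dimensional logistic regression is known to be overconfident (Bai et al., 2021). Both effects contribute to the reversal below. We know of no earlier bound relating margin and influence uniformly over losses.

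**High-dimensional M-estimation ---** Our starting point, Proposition 1.1, is a routine variant of the leave-one-out analyses of El Karoui (2018), Sur and Candès (2019), Cui and Lu (2026) and Cui (2026). We claim no novelty for it. The separability threshold and the max-margin equations appear in Candès and Sur (2020) and Montanari et al. (2019). Designing a loss through its proximal map is an idea of Bean et al. (2013), used for classification by Taheri et al. (2020).

Section 1 defines the influence profile and Section 2 states the results. All proofs are in Appendix A.

## 1 The influence profile in high dimensions

### 1.1 Setting

The samples $(x_i,y_i)_{i\le n}$ are independent, with $x_i\sim\mathcal N(0,I_d)$, $y_i\in\{\pm1\}$ and
$$\mathbb P(y_i=1\mid x_i)=h(x_i^\top\beta),\qquad \|\beta\|=1,\qquad h(-g)=1-h(g).$$
The true signed margin $G=y\,x^\top\beta$ is assumed to satisfy $\mathbb EG>0$. The labels are *noiseless* if $G>0$ almost surely, and *noisy* otherwise. Under *flip noise* of rate $\eta\in[0,1/2)$, the label $\mathrm{sign}(x^\top\beta)$ is flipped independently with probability $\eta$.

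A loss $\ell:\mathbb R\to\mathbb R_+$ is *admissible* if it is convex, nonincreasing and $C^3$, its first three derivatives are bounded, and $\ell'(0)<0$. The logistic loss is admissible. We write $\psi=-\ell'$. For $\lambda>0$, let
$$\hat w=\arg\min_w\ \frac1n\sum_{i\le n}\ell(y_ix_i^\top w)+\frac\lambda2\|w\|^2,\tag{1}$$
and let $\hat w_{(i)}$ be the same estimator fitted on the other $n-1$ samples. The influence of sample $i$ and its distance to the leave-one-out boundary are
$$\mathrm{DFBETA}_i=n\|\hat w-\hat w_{(i)}\|^2,\qquad \delta_i=|x_i^\top\hat w_{(i)}|/\|\hat w_{(i)}\|.$$
We always let $n,d\to\infty$ with $n/d\to\alpha\in(0,\infty)$ first. Limits in $\alpha$ or $\lambda$ are taken afterwards.

### 1.2 The limiting profile

The assumptions of Cui (2026) exclude the sign link and label noise, so we prove the version we need.

**Proposition 1.1.** *Let $Z\sim\mathcal N(0,1)$ be independent of $G$, and write $r=\mathrm{prox}_{V\ell}(mG+\sigma Z)$. The system*
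$$\lambda m=\mathbb E[\psi(r)G],\qquad \lambda(m^2+\sigma^2)=\mathbb E[\psi(r)r],\qquad \sigma^2=\alpha V^2\,\mathbb E\psi(r)^2\tag{2}$$
*has exactly one solution with $\sigma,V>0$, and this solution has $m>0$. Put $U=(mG+\sigma Z)/\sqrt{m^2+\sigma^2}$, so that $|U|$ is distributed as $|Z|$, and let $\rho$ be the continuous version of*
$$\rho(u)=\mathbb E\big[\psi(r)^2\,\big|\,|U|=u\big]\big/\,\mathbb E\psi(r)^2 .$$
*Then for every interval $I$, in probability,*
$$\frac{\#\{i:\delta_i\in I\}}n\to\mathbb P(|Z|\in I),\qquad \frac{\sum_{i:\,\delta_i\in I}\mathrm{DFBETA}_i}{\sum_i\mathrm{DFBETA}_i}\to\mathbb E\big[\rho(|Z|)\mathbf 1_{|Z|\in I}\big].$$

We call $\rho$ the *influence profile*. It is the mean influence at distance $u$, divided by the mean influence of a random sample. Up to a rescaling of both axes, it is the function $\mu_{D\mid\omega}$ of Cui (2026). The $\lfloor\gamma n\rfloor$ samples nearest to the boundary carry the limiting share
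$$S(\gamma)=\mathbb E\big[\rho(|Z|)\mathbf 1_{|Z|\le u_\gamma}\big],\qquad\text{where }\ \mathbb P(|Z|\le u_\gamma)=\gamma .$$
Random selection gives share $\gamma$. A nonincreasing profile would give $S(\gamma)\ge\gamma$.

## 2 How far the margin predicts influence

Below, $\varphi$ and $\Phi$ are the standard normal density and distribution function, $\bar\Phi=1-\Phi$, and $x_-=\max(-x,0)$.

### 2.1 Noiseless labels

**Theorem 2.1 (One-third law).** *Suppose the labels are noiseless.*

*(a) For every admissible loss, all $\alpha,\lambda>0$ and all $\gamma\in(0,1)$,*
$$S(\gamma)\ge\gamma/3 .$$
*In particular, $\rho(0)\ge1/3$.*

*(b) For every $\zeta>0$, there are a smooth, strictly convex admissible loss and $\alpha,\lambda>0$ such that $\rho(0)<1/3+\zeta$ and $\sup_u\rho(u)>\rho(0)/\zeta$.*

Since $S(\gamma)/\gamma\to\rho(0)$ as $\gamma\to0$, the constant in (a) is optimal. Margin selection can therefore lose a factor approaching three to random selection, but no more. It can lose an arbitrary factor to selection at the best distance.

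The losses in (b) approximate a steep squared hinge plus a faint linear reward for positive margins. One third of their influence is spread evenly over the data. The other two thirds sit on a thin layer of misclassified points just off the boundary.

### 2.2 Noisy labels

The threshold of linear separability $\alpha_c$ is given by
$$1/\alpha_c=\inf_{c\in\mathbb R}\mathbb E(cG+Z)_-^2 .\tag{3}$$
We use (3) only as a definition. For noiseless labels, $\alpha_c=\infty$. For noisy labels, the function in (3) is strictly convex and coercive, with negative derivative at $0$. It thus has a unique minimizer $k_c=\cot\theta_c$, with $\theta_c\in(0,\pi/2)$.

**Theorem 2.2 (Reversal for every loss).** *Fix a noisy link and an admissible loss.*

*(a) As $(\alpha,\lambda)\to(\alpha_c,0)$, the profile converges locally uniformly to*
$$\rho_c(u)=\frac{\alpha_c}{\sin^2\theta_c}\;u^2\;\mathbb E\,h(Z\sin\theta_c-u\cos\theta_c).$$
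*In particular $\rho(0)\to0$, and the limiting share is of order $\gamma^3$ as $\gamma\to0$.*

*(b) Under flip noise of any rate $\eta>0$,*
$$\mathbb E[\rho_c(|Z|)Z^2]=1+2\sin^2\theta_c>1 .$$

*(c) Under flip noise, $\rho_c$ is strictly increasing on $[0,\infty)$ if and only if*
$$\eta\ge\eta_\star:=\frac{M}{2(1+M)}=0.0331\ldots,\qquad M=\sqrt3\,\varphi(\sqrt3)-2\bar\Phi(\sqrt3).$$

Thus $\inf_{\alpha,\lambda}\rho(0)$ is at least $1/3$ for the sign link and is $0$ for every noisy link, whatever the loss. This includes well-specified logistic regression. Part (b) says that weighting samples by their influence *increases* their mean squared distance to the boundary, however rare the flips are.

The mechanism is as follows. At the threshold, the estimator moves just enough to put each new sample on the correct side. A sample on the boundary requires no movement, whichever label it carries.

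### 2.3 Logistic regression

**Theorem 2.3.** *Take the logistic loss, flip noise of rate $\eta$, and $\alpha<\alpha_c$. As $\lambda\to0$, the profile converges locally uniformly to a limit $\rho_0$.*

*(a) Let $\eta=0$. There is $\alpha_\star\in(0,1.2)$ such that $\rho_0$ is nonincreasing if and only if $\alpha\le\alpha_\star$. For all large $\alpha$, $\max_u\rho_0(u)>1.07\,\rho_0(0)$.*

*(b) If $\eta\ge0.07$, then $\rho_0$ is strictly increasing for every $\alpha<\alpha_c$.*

Part (a) concerns the model plotted by Cui (2026). At the same ratio $\alpha=2$, monotonicity fails for every sufficiently small $\lambda>0$. Part (b) shows that the reversal is not confined to the threshold.

### Conclusions

The margin gives a loss-independent guarantee on influence exactly when the labels are noiseless, and the best such guarantee is $1/3$. With noise, the boundary can be the least influential location in input space.

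**Perspectives ---** These results concern the movement of the estimator, and do not say that margin sampling worsens test error. We have also not determined the largest value of $\max_u\rho(u)/\rho(0)$ for the noiseless logistic model over all $\lambda>0$.

## A Proofs

### A.1 Notations and standard facts

Let $\varphi_0=\varphi(0)<0.4$. On $v\ge0$:

- $\varphi/\bar\Phi$ and $v\bar\Phi/\varphi$ increase, and $\varphi/\bar\Phi-v$ decreases strictly to $0$;
- $\bar\Phi(v)\ge\frac12-0.4v$;
- $(2\Phi(v)-1)^2\le1-e^{-2v^2/\pi}$ (Pólya, 1949).

"Association" refers to Chebyshev's inequality: two functions of one real random variable, monotone in the same direction, have nonnegative covariance.

### A.2 Proof of Proposition 1.1

Let $X$ be the design matrix, $z_i=y_ix_i$, $G_i=z_i^\top\beta$ and $r_i=z_i^\top\hat w$. The component of $z_i$ orthogonal to $\beta$ is standard Gaussian and independent of $G_i$.

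Let $\hat w_{\setminus i}$ minimize (1) with term $i$ deleted and the factor $1/n$ kept, and put $\omega_i=z_i^\top\hat w_{\setminus i}$. Let $H$ and $H_{\setminus i}$ be the Hessians of the two objectives at their minimizers, and $V_j=\mathrm{tr}(H^{-j})/n$. In this subsection, $O(\cdot)$ and $o(\cdot)$ hold in every $L^p$, $p<\infty$.

**Leave-one-out expansion ---** All minimizers have norm at most $\sqrt{2\ell(0)/\lambda}$, and $\|X\|=O(\sqrt n)$. Strong convexity gives $\|\hat w_{(i)}-\hat w_{\setminus i}\|=O(1/n)$. Stationarity gives
$$\hat w-\hat w_{\setminus i}=\tfrac1n\psi(r_i)\bar H^{-1}z_i=O(n^{-1/2}),$$
where $\bar H\succeq\lambda I$ averages the Hessian of the deleted objective along the segment between the two minimizers.

Let $\tilde H$ be either $\bar H$ or $H-\ell''(r_i)x_ix_i^\top/n$. Then $\tilde H-H_{\setminus i}=\frac1n\sum_{j\ne i}a_jx_jx_j^\top$, where
$$\|a\|_2\le\|\ell'''\|_\infty\|X\|\,\|\hat w-\hat w_{\setminus i}\|=O(1).$$
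Since $x_i$ is independent of the other samples,
$$\|(\tilde H^{-1}-H_{\setminus i}^{-1})x_i\|\le\frac{\|X\|\,\|a\|_2}{\lambda n}\max_{j\neq i}|x_j^\top H_{\setminus i}^{-1}x_i|=O(\sqrt{\log n}).$$
Also $\|H-H_{\setminus i}\|_F=O(1)$. Concentration of Gaussian quadratic forms thus gives $x_i^\top H_{\setminus i}^{-j}x_i/n=V_j+o(1)$ for $j=1,2$. Using Sherman–Morrison for the last identity below, we obtain
$$\begin{gathered}\mathrm{DFBETA}_i=V_2\psi(r_i)^2+o(1),\qquad r_i=\mathrm{prox}_{V_1\ell}(\omega_i)+o(1),\\ \frac{\ell''(r_i)}n\,x_i^\top H^{-1}x_i=\frac{V_1\ell''(r_i)}{1+V_1\ell''(r_i)}+o(1).\end{gathered}\tag{4}$$

**Empirical law ---** Put $\hat m=\hat w^\top\beta$ and $\hat\sigma=\|\hat w-\hat m\beta\|$. For bounded Lipschitz $f$,
$$\tfrac1n\textstyle\sum_if(\omega_i,G_i)-\mathbb E_{G,Z}f(\hat mG+\hat\sigma Z,G)\to0\quad\text{in }L^2 .$$
To see this, expand the square. In the term of indices $i\ne j$, replace every minimizer by the one omitting both samples. This changes $\omega_i,\omega_j,\hat m,\hat\sigma$ by $O(n^{-1/2})$, because the change in $\hat w_{\setminus i}$ is independent of $z_i$, and likewise for $j$. The two factors are then conditionally independent and centered. Bounded second moments upgrade the conclusion to convergence in probability in Wasserstein-1 distance.

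Every subsequence has a further one along which this distance and the averaged errors in (4) vanish almost surely. Along it, $\hat m,\hat\sigma,V_1^{\pm1},V_2^{\pm1}$ are almost surely bounded. Let $(m,\sigma,V)$ be any limit point of $(\hat m,\hat\sigma,V_1)$.

Projecting $\lambda\hat w=\frac1n\sum_i\psi(r_i)z_i$ on $\beta$ and on $\hat w$ gives the first two equations of (2). As $r=mG+\sigma Z+V\psi(r)$, they imply
$$\lambda\sigma^2=\sigma\,\mathbb E[\psi(r)Z]+V\,\mathbb E\psi(r)^2.\tag{5}$$
If $\sigma=0$, then $\psi(r)=0$, so $m=0$ and $r=0$. This contradicts $\psi(0)>0$.

Next, $\mathrm{tr}(H^{-1}H)=d$ and (4) give
$$\frac1\alpha=\lambda V+\mathbb E\frac{V\ell''(r)}{1+V\ell''(r)}.$$
Stein's identity reads $\mathbb E[\psi(r)Z]=-\sigma\,\mathbb E[\ell''(r)/(1+V\ell''(r))]$. Combined with (5), these give the third equation of (2).

**Uniqueness ---** Write $\|\psi\|^2=\mathbb E\psi(r)^2$. Every solution has $V\|\psi\|=\sigma/\sqrt\alpha$, and (5) gives $\mathbb E[\psi Z]=\lambda\sigma-\|\psi\|/\sqrt\alpha$. Let $\Delta$ denote the difference between two solutions. Since $\psi$ is nonincreasing,
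$$0\ge\mathbb E[\Delta\psi\,\Delta r]=\lambda(\Delta m)^2+\lambda(\Delta\sigma)^2-\Delta\|\psi\|\,\Delta(V\|\psi\|)+\mathbb E[\Delta\psi\,\Delta(V\psi)].$$
The last two terms have nonnegative sum by Cauchy–Schwarz, so $\Delta m=\Delta\sigma=0$. The nonnegative quantity $\mathrm{prox}_{V\ell}(\omega)-\omega$ is nondecreasing in $V$, and strictly increasing when $\omega\le0$. The third equation therefore determines $V$.

If $m\le0$, association would give $\lambda m\ge\mathbb E\psi(r)\,\mathbb EG>0$. Hence $m>0$.

It follows that $(\hat m,\hat\sigma,V_1)$ converges in probability to the unique solution. Moreover $\delta_i-|\omega_i|/\|\hat w\|\to0$ in probability, $|U|$ has no atoms, and $V_2$ cancels in the ratio. The proposition now follows from (4). ∎

### A.3 Reduced equations

Put $k=m/\sigma=\cot\theta$ with $\theta\in(0,\pi/2)$, $\xi=kG+Z$ and $\Lambda=\lambda V$. Define
$$T(x)=\sigma^{-1}\mathrm{prox}_{V\ell}(\sigma x)-x .$$
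This function is *nonnegative, nonincreasing and 1-Lipschitz*, with $T(0)>0$. Also $r=\sigma(\xi+T(\xi))$ and $T(\xi)=V\psi(r)/\sigma$. Writing $T$ for $T(\xi)$, system (2) becomes
$$\mathbb ET^2=1/\alpha,\qquad \mathbb E[TG]=\Lambda k,\qquad \mathbb E[TZ]=\Lambda-1/\alpha .\tag{6}$$
Convexity gives $r\psi(r)\le\ell(0)-\ell(r)\le\ell(0)$. The last two equations of (2) then imply
$$\Lambda^2(1+k^2)\le\frac{\lambda\,\ell(0)}{\alpha\,\mathbb E\psi(r)^2}.\tag{7}$$

Rotate $(G,Z)$ to $U=G\cos\theta+Z\sin\theta$ and $W=G\sin\theta-Z\cos\theta$. The pair $(U,W)$ has density $2\varphi(u)\varphi(w)h(u\cos\theta+w\sin\theta)$. So $U$ has density $2\varphi p$, where $p(u)=\mathbb Eh(u\cos\theta+Z\sin\theta)=1-p(-u)$. Hence
$$\rho(u)=\alpha\big[T(u/\sin\theta)^2p(u)+T(-u/\sin\theta)^2p(-u)\big].\tag{8}$$

**Lemma A.1 (Compactness).** *Consider a sequence of problems with a fixed link, along which $\alpha$ converges in $(0,\infty)$. Along a subsequence, $k\to k_0\in(0,\infty)$, $\Lambda\to\Lambda_0\ge0$, and $T\to T_0$ locally uniformly. The limit satisfies (6).*

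*Proof.* Stein's identity gives $1/\alpha=\Lambda+\mathbb E|T'(\xi)|$, so $\Lambda$ is bounded. The density of $\xi$ is at most $2\varphi_0/k<1/k$. Hence
$$\mathbb E|T'|\le\mathbb P(T>2)+\frac1k\int|T'|\mathbf 1_{T\le2}\le\frac1{4\alpha}+\frac2k .$$
Cauchy–Schwarz gives $\Lambda\le1/(k\sqrt\alpha)$. Therefore $3/(4\alpha)\le(2+\alpha^{-1/2})/k$, and $k$ is bounded.

Then $T(0)\le\mathbb ET+\mathbb E|\xi|$ is bounded too. Arzelà–Ascoli and dominated convergence give a limit satisfying (6). If $k_0=0$, its second equation reads $\mathbb ET_0(Z)\,\mathbb EG=0$, which contradicts the first. ∎

**Flip noise ---** Put $b=1-2\eta$, so that $p(u)=\eta+b\Phi(ku)$. Let $\tau(v)=\cos\theta\;T(v/\cos\theta)$, which is again nonnegative, nonincreasing and 1-Lipschitz. For functions on $v\ge0$, define $\langle F\rangle=\mathbb EF(k|Z|)$, and set
$$\mu(v)=\tau(v)^2\big(\eta+b\Phi(v)\big)+\tau(-v)^2\big(\eta+b\bar\Phi(v)\big).$$
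Then
$$\rho(u)=\mu(ku)/\langle\mu\rangle,\qquad \alpha=\cos^2\theta/\langle\mu\rangle.\tag{9}$$
Eliminating $\Lambda$ and $\alpha$ from (6) gives $\mathbb E\tau(kU)^2=\mathbb E[\tau(kU)W]$. Integrating out $W$ yields the *balance equation*
$$\langle\mu\rangle=b\,\big\langle(\tau(v)+\tau(-v))\,\varphi(v)\big\rangle.\tag{10}$$

### A.4 Proof of Theorem 2.1

Here $b=1$. Direct Gaussian integration gives
$$\langle\varphi\rangle=\varphi_0\sin\theta,\qquad\langle\bar\Phi\rangle=\theta/\pi,\qquad\langle2v\bar\Phi\rangle=\big(1-\tan^2\tfrac\theta2\big)\langle\varphi\rangle.\tag{11}$$
The constant in the theorem comes from the following inequality.

**Lemma A.2.** *If $s$ is nondecreasing and 1-Lipschitz on $[0,\infty)$ with $s(0)=0$, then $\langle s^2\bar\Phi\rangle\le\frac23\langle s\varphi\rangle$.*

*Proof.* Let $A(v)=\int_0^vs$. We have both $s^2\le vs$ and $s^2\le2A$, hence $s^2\le\frac23(vs+A)$. The function $B=A\,(\varphi-v\bar\Phi)$ is nonnegative, vanishes at $0$, and satisfies
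$$B'=s\varphi-(vs+A)\bar\Phi .$$
The density of $k|Z|$ is decreasing, so integration by parts gives $\langle B'\rangle\ge0$. ∎

**Reduction of part (a) ---** Fix $L=ku_\gamma$, and let $\langle\cdot\rangle_L$ be the average conditioned on $v\le L$. We must show that $\langle\mu\rangle_L\ge\frac13\langle\mu\rangle$.

Put $\varepsilon=\tau(0)>0$ and $s(v)=\tau(-v)-\varepsilon$. Write $\tau$ for $\tau(v)\in[0,\varepsilon]$, and $g=\varepsilon^2-\tau^2$. Then
$$\mu=(\varepsilon^2-g\Phi)+2\varepsilon s\bar\Phi+s^2\bar\Phi,\qquad\langle\mu\rangle=\langle(\varepsilon+\tau+s)\varphi\rangle.\tag{12}$$
Define
$$D=\langle g\Phi\rangle-\langle g\Phi\rangle_L\ge0,\qquad\chi=\frac{\langle2v\bar\Phi\,\mathbf 1_{v>L}\rangle}{\langle\varphi\rangle}-\frac23\le\frac13-\tan^2\frac\theta2 .$$
Every $F\ge0$ satisfies $\langle F\rangle-\langle F\rangle_L\le\langle F\mathbf 1_{v>L}\rangle$. With $s\le v$ and Lemma A.2, this gives
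$$\langle\mu\rangle-\langle\mu\rangle_L\le-D+\varepsilon\big(\chi+\tfrac23\big)\langle\varphi\rangle+\tfrac23\langle s\varphi\rangle .$$
Substitute $\langle s\varphi\rangle$ from (12) and use $\chi\le2/3$:
$$\tfrac13\langle\mu\rangle-\langle\mu\rangle_L\le\chi\,\langle(\varepsilon-\tau)\varphi\rangle-D.\tag{13}$$
We are done if $\chi\le0$. Assume from now on that $\chi>0$, which forces $\theta<\pi/3$.

**Step 1: $\varepsilon>\langle\varphi\rangle$ ---** Suppose instead that $\varepsilon\le\langle\varphi\rangle\le\varphi_0$. By association, $\langle\tau^2\Phi\rangle\le\langle\varphi\rangle\langle\tau\rangle\le\langle\tau\varphi\rangle$. Since $\varepsilon^2-g\Phi=\tau^2\Phi+\varepsilon^2\bar\Phi$, equation (12) and Lemma A.2 give
$$\varepsilon\langle\varphi\rangle\le\varepsilon^2\frac\theta\pi+\varepsilon\langle2s\bar\Phi\rangle-\frac13\langle s\varphi\rangle .$$
Now $\varphi\ge2\varphi_0\bar\Phi\ge2\varepsilon\bar\Phi$, and $\langle2s\bar\Phi\rangle\le\langle\varphi\rangle$ by (11). The last two terms therefore sum to at most $\frac23\varepsilon\langle\varphi\rangle$. This leaves $\langle\varphi\rangle/3\le\varepsilon\theta/\pi<\langle\varphi\rangle/3$, a contradiction.

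**Step 2: a lower bound on $D$ ---** Put $\Delta_L=\langle\Phi\rangle-\langle\Phi\rangle_L\ge0$. We claim that $D\ge\Delta_L\langle g\rangle$. Both sides are linear in $g$, which is nonnegative and nondecreasing, so it suffices to check $g=\mathbf 1_{v>c}$.

- If $c\ge L$, then $D=\langle g\Phi\rangle\ge\langle g\rangle\langle\Phi\rangle$ by association.
- If $c<L$, then $D=\Delta_L+\langle\Phi\mathbf 1_{v\le c}\rangle_L-\langle\Phi\mathbf 1_{v\le c}\rangle\ge\Delta_L$.

This proves the claim. By Step 1 and association,
$$\langle g\rangle\ge\varepsilon\langle\varepsilon-\tau\rangle\ge\langle\varphi\rangle\langle\varepsilon-\tau\rangle\ge\langle(\varepsilon-\tau)\varphi\rangle .$$
In view of (13), it remains to prove that $\Delta_L\ge\chi$.

**Step 3: $\Delta_L\ge\chi$ ---** Tilting the law of $k|Z|$ by $\varphi$ gives the law of $|Z|\cos\theta$. The function $(2v\bar\Phi/\varphi)\mathbf 1_{v>L}$ is nondecreasing, so replacing $|Z|\cos\theta$ by $|Z|$ gives
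$$\chi+\frac23\le4\int_L^\infty v\bar\Phi\,dv=1-4\int_0^Lv\bar\Phi\,dv .$$
Since $4\int_0^{3/4}v(\frac12-0.4v)\,dv=0.3375>\frac13$, the assumption $\chi>0$ forces $L<3/4$.

On $[0,L]$ we thus have $\bar\Phi\ge0.2$. As $k^2>1/3$, we also have $e^{-v^2/2k^2}\ge e^{-27/32}>0.43$ there. Hence
$$J:=\frac{\langle2v\bar\Phi\,\mathbf 1_{v\le L}\rangle}{\langle\varphi\rangle}=\frac4{\cos\theta}\int_0^Lv\bar\Phi\,e^{-v^2/2k^2}\,dv\ge0.17L^2 .$$
Moreover $\langle v\rangle_L\le L/2$, so $\langle\bar\Phi\rangle_L\ge\frac12-0.2L$. Finally, $\theta/\pi-\tan^2\frac\theta2\le\theta/\pi-\theta^2/4\le1/\pi^2$. Using (11),
$$\Delta_L-\chi=\langle\bar\Phi\rangle_L+J-\frac13-\Big(\frac\theta\pi-\tan^2\frac\theta2\Big)\ge\frac12-\frac1{17}-\frac13-\frac1{\pi^2}>0 .$$
This proves (a).

**An extremal shape for part (b) ---** Fix $c\in(0,1)$ and $k>0$, and take $\tau^0(v)=\varepsilon+c\,v_-$. Equation (10) becomes
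$$\varepsilon^2+\varepsilon\,\langle2cv\bar\Phi-2\varphi\rangle+\langle c^2v^2\bar\Phi-cv\varphi\rangle=0 .$$
The constant term is negative by Lemma A.2. Let $\varepsilon$ be the positive root.

As $k\to\infty$, $k\langle F\rangle\to2\varphi_0\int_0^\infty F$ for integrable $F$. Since $\int_0^\infty v\varphi=\varphi_0$ and $\int_0^\infty v^2\bar\Phi=\frac23\varphi_0$,
$$k\varepsilon^2\to2\varphi_0^2\big(c-\tfrac23c^2\big),\qquad k\langle\mu\rangle=k\langle(2\varepsilon+cv)\varphi\rangle\to2\varphi_0^2\,c .$$
Thus $\mu(0)/\langle\mu\rangle\to1-2c/3$, while $\mu(1)/\mu(0)\ge c^2\bar\Phi(1)/\varepsilon^2\to\infty$. Fix $c$ near $1$, and then $k$ large, so that the first ratio is below $1/3+\zeta$ and the second is above $1/\zeta$.

**Realization by a loss ---** Cap $\tau^0$ at height $j$, let it descend to $0$ with slope $-c$ after $v=j$, and convolve with a centered Gaussian of variance $1/j$. The resulting functions converge locally uniformly to $\tau^0$, under a common linear bound.

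The left side of (10) is quadratic in $\tau$ and the right side is linear. Multiplying by a constant that tends to $1$ therefore restores (10). For large $j$ we obtain a function $\tau$ that satisfies (10) and both ratio bounds. It is smooth, positive, bounded and integrable at $+\infty$. Its derivatives are bounded, $\tau'<0$, and $\inf\tau'>-1$.

Define $\psi$ by $\psi(v+\tau(v))=\tau(v)$, and let $\ell(r)=\int_r^\infty\psi$. This loss is admissible, smooth and strictly convex, and $\mathrm{prox}_\ell(v)=v+\tau(v)$. Set
$$V=1,\quad\sigma=\cos\theta,\quad m=k\cos\theta,\quad\alpha=\frac{\cos^2\theta}{\langle\mu\rangle},\quad\lambda=\frac{\mathbb E[\tau(kU)G]}m>0 .$$
Then $mG+\sigma Z=kU$. The first two equations of (6) hold by the choice of $\alpha$ and $\lambda$, and the third follows from (10). By uniqueness in Proposition 1.1, this problem has profile $\mu(ku)/\langle\mu\rangle$. ∎

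### A.5 Proof of Theorem 2.2

**Part (a) ---** Take a sequence $(\alpha,\lambda)\to(\alpha_c,0)$ and a limit $(k_0,\Lambda_0,T_0)$ from Lemma A.1. Put $\xi_0=k_0G+Z$ and $\xi_c=k_cG+Z$. We first show that $T_0(\xi_0)=(\xi_c)_-$ almost surely.

Suppose $\Lambda_0=0$. Then (6) gives $\mathbb E[T_0(\xi_0)\xi_c]=-1/\alpha_c$. As $T_0\ge0$ and $(\xi_c)_-\ge-\xi_c$,
$$\mathbb E\big(T_0(\xi_0)-(\xi_c)_-\big)^2\le\frac2{\alpha_c}+2\,\mathbb E[T_0(\xi_0)\xi_c]=0 .$$

Suppose $\Lambda_0>0$. Then (7) gives $\mathbb E\psi(r)^2\to0$. Since $\psi\ge\psi(0)>0$ on $(-\infty,0]$, we get $\mathbb P(\xi+T(\xi)\le0)\to0$. Hence $T_0(\xi_0)\ge(\xi_0)_-$ almost surely, and
$$1/\alpha_c=\mathbb ET_0(\xi_0)^2\ge\mathbb E(\xi_0)_-^2\ge1/\alpha_c .$$
Equality throughout gives $k_0=k_c$ and $T_0(\xi_0)=(\xi_c)_-$.

In either case, for almost every value of $G$, continuity gives $T_0(x)=(x+(k_c-k_0)G)_-$ for all $x$. Since $G$ is not constant, $k_0=k_c$ and $T_0(x)=x_-$. The limit does not depend on the subsequence, and (8) gives the stated formula. Near $0$, $\rho_c(u)$ is of order $u^2$ and $u_\gamma$ is of order $\gamma$, so the share is of order $\gamma^3$.

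**Part (b) ---** In the limit, $\tau(v)=v_-$, $k=k_c$ and $\theta=\theta_c$. The quantity sought is $\mathbb EU_-^4/\mathbb EU_-^2$. Put
$$I_j=bk\int_0^\infty2u^j\varphi(u)\varphi(ku)\,du .$$
Integration by parts gives $\mathbb EU_-^4=3\,\mathbb EU_-^2-I_3$, and (10) reads $k^2\,\mathbb EU_-^2=I_1$. Since $\varphi(u)\varphi(ku)\propto e^{-u^2/(2\sin^2\theta)}$, we have $I_3=2\sin^2\theta\,I_1$. The ratio is therefore $3-2\cos^2\theta=1+2\sin^2\theta$.

**Part (c) ---** With $v=k_cu$, the profile is proportional to $v^2(\eta+b\bar\Phi)$. Its derivative is $v\,[2\eta-b(v\varphi-2\bar\Phi)]$. The function $v\varphi-2\bar\Phi$ has derivative $(3-v^2)\varphi$, so it attains its maximum $M$ only at $v=\sqrt3$. The profile is thus strictly increasing exactly when $2\eta\ge(1-2\eta)M$. ∎

### A.6 Proof of Theorem 2.3

**The limit $\lambda\to0$ ---** Take a limit $(k_0,\Lambda_0,T_0)$ from Lemma A.1. If $\Lambda_0=0$, then (6) gives, for every $c$,
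$$1/\alpha=-\mathbb E[T_0\cdot(cG+Z)]\le\big(\mathbb E(cG+Z)_-^2/\alpha\big)^{1/2}.$$
This contradicts $\alpha<\alpha_c$. So $\Lambda_0>0$, and (7) gives $\mathbb E\psi(r)^2\to0$.

It follows that $N:=V/\sigma=(\alpha\,\mathbb E\psi(r)^2)^{-1/2}\to\infty$, and that $r\to+\infty$ in probability. Since $r/\sigma=\xi+T(\xi)$ is tight, $\sigma\to\infty$. For the logistic loss,
$$x+T(x)=\sigma^{-1}\log\big(N/T(x)-1\big).$$
So $x+T_0(x)$ takes one value $K$ on $\{T_0>0\}$, that is, $T_0(x)=(K-x)_+$. By (6), $\Lambda_0(1+k_0^2)=\mathbb E[T_0\cdot(k_0G+Z+T_0)]=K\,\mathbb ET_0$, so $K>0$.

To see that this limit is unique, consider the convex function
$$C(m,\sigma)=\|(1-mG-\sigma Z)_+\|_{L^2}-\sigma/\sqrt\alpha .$$
By (6), $C$ vanishes at $(k_0,1)/K$, where its gradient is $-\sqrt\alpha\,\Lambda_0\,(k_0,1)$. That point is therefore the unique point of least norm in $\{C\le0\}$.

Write $k$ for $k_0$, and put $\kappa=K\cos\theta$. Then $\rho_0$ is given by (9) with $\tau(v)=(\kappa-v)_+$, and (10) holds. Explicitly,
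$$\mu(v)=\begin{cases}\kappa^2+v^2-2b\kappa v(2\Phi-1),&v\le\kappa,\\(\kappa+v)^2(\eta+b\bar\Phi),&v\ge\kappa.\end{cases}$$
This function is $C^1$, with
$$\mu'(v)=\begin{cases}2v\Big[1-b\kappa\Big(\dfrac{2\Phi-1}v+2\varphi\Big)\Big],&v\le\kappa,\\[2mm](\kappa+v)\big[2\eta+2b\bar\Phi-b(\kappa+v)\varphi\big],&v\ge\kappa.\end{cases}\tag{14}$$

**Part (a): a criterion ---** Let $\eta=0$. The first bracket in (14) increases with $v$. The second has the sign of the decreasing function $2\bar\Phi/\varphi-\kappa-v$. So $\mu$ is nonincreasing if and only if $\mu'(\kappa)\le0$. This means $\kappa\ge\kappa_\star$, where $\kappa_\star\in(0.75,0.76)$ solves $\bar\Phi(\kappa)=\kappa\varphi(\kappa)$.

**Part (a): dependence on $\alpha$ ---** Write (10) as $\langle F_\kappa\rangle=0$, where $F_\kappa=\mu-(\tau(v)+\tau(-v))\varphi$. With $e_k(v)=e^{-v^2/2k^2}$, the average $\langle F_\kappa\rangle$ is a positive multiple of
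$$\Psi(\kappa)=\int_{\mathbb R}\big[(\kappa-v)_+^2\Phi-(\kappa-v)_+\varphi\big]e_k\,dv,\qquad\Psi''(\kappa)=2\int_{-\infty}^\kappa\Phi e_k-(\varphi e_k)(\kappa).$$
The ratio of the two terms of $\Psi''$ increases strictly from $0$ to $\infty$, because $\Phi e_k$ is log-concave and $\Phi/\varphi$ increases from $0$ to $\infty$. So $\Psi$ is concave, then convex. It vanishes with its derivative at $-\infty$, and tends to $+\infty$ at $+\infty$. It therefore has a single zero $\kappa(k)$, where it passes from negative to positive.

Now let $0<\kappa\le2\varphi_0$. We have three facts.

- $F_\kappa(0)=\kappa(\kappa-2\varphi_0)$.
- On $(0,\kappa)$, $F_\kappa'=2v-2\kappa(2\Phi-1)-2\kappa v\varphi\ge2v(1-3\kappa\varphi_0)>0$.
- On $[\kappa,\infty)$, $F_\kappa$ has the sign of $\kappa+v-\varphi/\bar\Phi$, which increases to $\kappa$.

So $F_{2\varphi_0}>0$ on $(0,\infty)$. Also $F_0=v(v\bar\Phi-\varphi)<0$ there. Hence $0<\kappa(k)<2\varphi_0$, and $F_{\kappa(k)}$ changes sign exactly once, from negative to positive.

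For $k'>k$, the ratio $e_{k'}/e_k$ increases on $[0,\infty)$. The average of $F_{\kappa(k)}$ at scale $k'$ is therefore positive, which shows that $\kappa(k)$ is strictly decreasing.

The right side of (10) equals $2\varphi_0\sin\theta\,\mathbb E(\kappa-Z\cos\theta)_+$. By (9),
$$\alpha=\alpha(k):=\frac k{2\varphi_0\,\mathbb E\big(\kappa(k)/\cos\theta-Z\big)_+},$$
which is strictly increasing in $k$.

At $k=1$, integration by parts gives
$$\langle F_\kappa\rangle=(1+\kappa^2)\Phi(\kappa)^2+2\kappa\varphi(\kappa)\Phi(\kappa)-2\varphi(\kappa)^2-\frac{3\kappa}{\sqrt\pi}\Phi(\sqrt2\kappa).$$
This equals $0.016\ldots>0$ at $\kappa=0.75$, so $\kappa(1)<\kappa_\star$. Thus $\langle F_{\kappa_\star}\rangle$ is positive at $k=1$. It is negative for small $k$, since $F_{\kappa_\star}(0)<0$, and so it vanishes at some $k_\star=\cot\theta_\star\in(0,1)$.

Put $\alpha_\star=\alpha(k_\star)$. Then $\kappa\ge\kappa_\star$ if and only if $\alpha\le\alpha_\star$. Since $\mathbb E(x-Z)_+\ge x$,
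$$\alpha_\star\le\frac{k_\star\cos\theta_\star}{2\varphi_0\kappa_\star}<\frac{1/\sqrt2}{1.5\,\varphi_0}<1.2 .$$

Finally, $k\to\infty$ as $\alpha\to\infty$. For fixed $\kappa$ we then have
$$\Psi(\kappa)\to\tfrac13\mathbb E(\kappa-Z)_+^3-\mathbb E(\kappa-Z)_+=\tfrac13\big[\kappa^3\Phi(\kappa)-(1-\kappa^2)\varphi(\kappa)\big].$$
At $\kappa=0.64$ the bracket is $0.1937\ldots-0.1919\ldots>0$. So $\kappa(k)<0.64$ for large $\alpha$, and
$$\mu(0.8)/\mu(0)>2.25^2\,\bar\Phi(0.8)>1.07 .$$

**Part (b) ---** Here $b\le0.86$, so $b^2<\pi/4$. Put $P=\eta+b\Phi(v)$ and $\Sigma=\tau(v)+\tau(-v)\ge2\kappa$. By Pólya's inequality and then Jensen's,
$$4P(1-P)\ge1-b^2+b^2e^{-2v^2/\pi}\ge e^{-2b^2v^2/\pi}\ge\varphi/\varphi_0 .$$
Cauchy–Schwarz gives $\mu\ge\Sigma^2P(1-P)\ge\kappa\Sigma\varphi/(2\varphi_0)$. Comparing with (10) yields $\kappa\le2b\varphi_0<1/\sqrt2$.

The first bracket in (14) is thus at least $1-4b\kappa\varphi_0\ge1-4b^2/\pi>0$. For the second, the function $(2^{-1/2}+v)\varphi-2\bar\Phi$ has derivative $(3-v/\sqrt2-v^2)\varphi$. Its maximum on $[0,\infty)$ is at $v=\sqrt2$ and equals $0.154\ldots$, whereas $2\eta/b\ge0.14/0.86>0.162$. Hence $\mu'>0$ on $(0,\infty)$. ∎
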